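\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode, float}
\allowdisplaybreaks

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{A restarted splitting gradient algorithm and\\
the complexity of monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient algorithms with averaging solve monotone equilibrium problems without any
Lipschitz-type condition, but their efficiency estimates concern the dual problem.
Muu, Duc and Le proposed a restart heuristic to speed up such an algorithm.
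In this paper we ask how many steps are needed, in any dimension, to satisfy the
equilibrium inequality itself up to $\eps$. Let the bifunction be convex and Lipschitz in
its second variable. If it is H\"older continuous in its first variable with any exponent
less than one, we show that the answer is $\Theta(\eps^{-2}\log^2(1/\eps))$. For the modulus
of continuity $\log^{-q}(1/t)$ it is $\Theta(\eps^{-2-2/q})$. A restarted splitting gradient
algorithm attains these bounds. The lower bounds hold for all randomized methods,
even if each step reveals the whole function $f(x,\cdot)$. As an application we prove that,
for $\delta\le\eps^2$, locating an $\eps$-stationary point of a Lipschitz convex function to
within distance $\delta$ takes $\Theta(\eps^{-2}\log^2(1/\delta))$ subgradient evaluations.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $\cH$, and let
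$f:C\times C\to\R$ vanish on the diagonal. We study the equilibrium problem
$$\text{Find } x\in C:\ f(x,y)\ge 0\quad\forall y\in C. \eqno(EP)$$
It covers convex minimization, variational inequalities and Nash games \cite{BCPP,BO}.
Call $x\in C$ an \emph{$\eps$-solution} if $f(x,y)\ge-\eps$ for all $y\in C$. For the
Nikaido--Isoda bifunction of a game, such a point is an $\eps$-Nash equilibrium.

Most explicit algorithms for $(EP)$ are built from the strongly convex programs
\begin{equation}\label{sub}
\min\Big\{\lambda f(x,y)+\frac12\|y-v\|^2 : y\in C\Big\}
\end{equation}
or from their linearizations. The extragradient algorithm \cite{QMN} solves two of them per
iteration and relies on a Lipschitz-type condition or a line search. The projection algorithm
of Santos and Scheimberg \cite{SS} needs neither, but it requires paramonotonicity. Muu, Duc
and Le \cite{MDL} gave a splitting version for $f=f_1+f_2$ and treated merely monotone
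bifunctions through an ergodic sequence. As this sequence moves slowly, they restarted
the algorithm from its current iterate in their experiments. They did not analyze the restarts.
This raises two questions. What can restarts achieve when no Lipschitz-type
condition is available? Can another way of using the programs \eqref{sub} do better?

Suppose that $C$ and the subgradients of $f(x,\cdot)$ are bounded. With suitable stepsizes,
$O(\gamma^{-2})$ steps give an ergodic point $z$ with $f(y,z)\le\gamma$ for all $y\in C$. This is
an approximate solution of the \emph{dual} problem. To return to $(EP)$ one needs a modulus of
continuity $\omega$ of $f(\cdot,y)$. Convexity of $f(z+t(y-z),\cdot)$ then gives
$f(z,y)\ge-\gamma/t-\omega(t\operatorname{diam}C)$ for $t\in(0,1]$. The resulting estimate for an
$\eps$-solution is $O(\eps^{-2-2/\nu})$ steps if $\omega(t)=t^\nu$, and it is not polynomial
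if $\omega$ is logarithmic. Faster methods are known for variational inequalities
with Lipschitz or generalized Lipschitz operators \cite{N04,RFGS}.

Closer to our questions is the work on making gradients small. Allen-Zhu \cite{AZ} introduced
recursive regularization for this purpose. It was carried over to nonsmooth convex functions
by Davis and Drusvyatskiy \cite{DD} and to minimax problems by Chen and Luo \cite{CL}.
It leads to bounds of order $\eps^{-2}$ times the cube of a logarithm. In the stochastic model,
Foster \textit{et al.}\ \cite{F} proved a lower bound with one logarithm. For exact subgradients,
Kornowski and Shamir \cite{KS} proved lower bounds of order $\eps^{-2}$ and $\log(1/\delta)$ for
finding $(\delta,\eps)$-stationary points. Restarts of an anchored extragradient method
for operators that are not locally Lipschitz were studied recently in \cite{SZZ}.

In this paper we answer both questions. Let $\cN(\eps,\omega)$ be the number of steps that the
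best randomized method needs to find an $\eps$-solution on the unit ball, when $f$ is
monotone, $f(x,\cdot)$ is convex and $1$-Lipschitz, and one step gives unlimited
access to one function $f(x,\cdot)$. We prove that
\begin{equation}\label{main}
\frac{c_1}{\eps^2}\,\log^2\frac{600\,\eps}{\omega^{-1}(300\,\eps)}
\ \le\ \cN(\eps,\omega)\ \le\
\frac{c_2}{\eps^2}\,\log^2\frac{1}{\omega^{-1}(\eps/2)}
\end{equation}
with absolute constants $c_1,c_2>0$. The two sides have the same order for every H\"older modulus
with exponent less than one, and for every logarithmic modulus. In particular, $(EP)$ is strictly
harder than its dual. For a Lipschitz modulus with a fixed constant, the two sides still differ
by a factor $\log^2(1/\eps)$.

The upper bound is attained by the splitting steps of \cite{MDL}, restarted from the current
iterate, with a pull towards the restart point in the manner of Halpern \cite{H}. The lower
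bound is our main contribution. It shows that extragradient steps, line searches and exact
solution of \eqref{sub} cannot improve the order. To our knowledge, no lower bound with a squared
logarithm was known for such problems, even for stationary points of convex functions.

Section \ref{Prel} collects some lemmas. Section \ref{Alg} describes and analyzes the algorithm,
and Section \ref{Opt} proves \eqref{main}. Section \ref{App} gives applications to convex
minimization and variational inequalities. Conclusions are drawn in Section \ref{Con}.

\section{Preliminaries}\label{Prel}

\begin{defi}
(i) The bifunction $f$ is \emph{monotone} on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

(ii) A \emph{modulus} is a continuous, concave, strictly increasing function
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. We say that $f$
\emph{has modulus} $\omega$ if
$$|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)\qquad\forall x,x',y\in C.$$
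\end{defi}

The normalization $\omega(t)\ge t$ admits all bifunctions $\Phi(y)-\Phi(x)$ with $\Phi$
$1$-Lipschitz. Logarithms are natural unless a base is shown. In $\R^d$, inequalities and the
positive part $x_+$ are taken coordinatewise, and a function is \emph{nondecreasing} if it is so in
each coordinate.

\begin{lem}[see \cite{BO} and {\cite[Lemma 2.12]{CH}}]\label{res}
Let $f$ be monotone with $f(x,x)=0$, let $f(x,\cdot)$ be convex and lower semicontinuous, and let
$f(\cdot,y)$ be upper semicontinuous. Then for all $z\in\cH$ and $s>0$ there is a unique $p\in C$ with
$$f(p,y)\ge\frac1s\langle z-p,\,y-p\rangle\qquad\forall y\in C.$$
\end{lem}

The next lemma is the usual growth inequality for a strongly convex function.

\begin{lem}\label{three}
Let $\phi:C\to\R$ be convex, and let $y$ minimize $\phi+\frac12\|\cdot-v\|^2$ on $C$. Then
$$\|y-p\|^2\le\|v-p\|^2-\|y-v\|^2+2\big(\phi(p)-\phi(y)\big)\qquad\forall p\in C.$$
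\end{lem}

By a \emph{method} we mean any procedure that sends points to an oracle one at a time and then
returns a point. Each point may depend on the earlier answers and on a random seed.
The last lemma is a version of a standard device for lower bounds (cf.\ \cite{NY,WS}).

\begin{lem}\label{hide}
Let $N\ge1$, $\tau,R>0$ and $d>N+2N^2R^2/\tau^2$. Suppose that an oracle $O_\iota$ is given for each
tuple $\iota=(\iota_1,\dots,\iota_N)$ of distinct indices in $\{1,\dots,d\}$. Call $x\in\R^d$
\emph{$k$-blind} if $\|x\|>R$ or if $|x_{\iota_i}|<\tau$ for all $i\ge k$. Suppose that for each $k$
there is a map $\widetilde O_k$ with $O_\iota(x)=\widetilde O_k(x,\iota_1,\dots,\iota_k)$ at all
$k$-blind query points. Then, for every method making fewer than $N$ queries, there is an $\iota$ for
which the output is $N$-blind with probability greater than $1/2$.
\end{lem}

\begin{proof}
Choose $\iota$ uniformly at random. We may assume that there are exactly $N-1$ queries, and that
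the method is defined in some way on inconsistent answers. Consider the auxiliary run in which the
$k$-th query $x^k$ is answered by $\widetilde O_k$, and let $x^N$ be its output. Then $x^k$ depends only
on the seed and on $\iota_1,\dots,\iota_{k-1}$. If $\|x^k\|\le R$, at most $R^2/\tau^2$ of its
coordinates have absolute value at least $\tau$. Hence $x^k$ fails to be $k$-blind with probability
at most $NR^2/(\tau^2(d-N))<1/(2N)$. So with probability greater than $1/2$ every $x^k$ is $k$-blind,
and then the auxiliary run is the true one. Averaging over $\iota$ completes the proof.
\end{proof}

\section{The problem, algorithm and its complexity}\label{Alg}

\subsection{The problem}

Let $f=f_1+f_2$, where $f_i:C\times C\to\R$ and $f_i(x,x)=0$. We assume the following.
\begin{itemize}
\item[(A1)] Each $f_i(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is upper
semicontinuous.
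\item[(A2)] There is $M>0$ such that $f_i(x,y)\ge-M\|y-x\|$ for all $x,y\in C$ and $i=1,2$.
\item[(A3)] The sum $f$ is monotone on $C$.
\end{itemize}
Assumption (A2) holds if each $f_i(x,\cdot)$ has a subgradient of norm at most $M$ at $x$.
The components $f_1$ and $f_2$ need not be monotone.

\subsection{The algorithm and its complexity analysis}

The algorithm has $J$ stages of $n$ iterations. The two subprograms are those of \cite{MDL}.
The restart points are denoted by $z^j$, and the stepsizes are halved at each restart.

\begin{algorithm}[H]
\caption{A restarted splitting gradient algorithm.}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} Choose $z^0\in C$, $D>0$ and integers $n,J\ge1$.
\State \textbf{Stage} $j=0,\dots,J-1$: Set $s_j:=2^{-j}D\sqrt n/M$ and $x^0:=z^j$.
For $k=1,\dots,n$ compute
\begin{align*}
\lambda_k&:=s_j/k,\qquad v^k:=\tfrac1k z^j+\big(1-\tfrac1k\big)x^{k-1},\\
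y^k&:=\arg\min\{\lambda_kf_1(v^k,y)+\tfrac12\|y-v^k\|^2 : y\in C\},\\
x^k&:=\arg\min\{\lambda_kf_2(v^k,y)+\tfrac12\|y-y^k\|^2 : y\in C\}.
\end{align*}
\State Restart from $z^{j+1}:=x^n$.
\State \textbf{Output:} $z^J$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Assume {\em (A1)--(A3)}. Suppose that $\operatorname{diam}C\le D$, or that $(EP)$ has a solution within
distance $D$ of $z^0$. Then there are $p\in C$ and $a\in\cH$ such that
\begin{equation}\label{near}
f(p,y)\ge\langle a,y-p\rangle\quad\forall y\in C,\qquad
\|a\|\le M\sqrt{20J/n},\qquad \|z^J-p\|\le5D\,2^{-J}.
\end{equation}
If $\operatorname{diam}C\le D$, $f$ has modulus $\omega$ and $0<\eps\le D$, then $z^J$ is an
$\eps$-solution for
$$J=\Big\lceil\log_2\frac{5D}{\omega^{-1}(\eps/2)}\Big\rceil,\qquad
n=\Big\lceil\frac{80JM^2D^2}{\eps^2}\Big\rceil .$$
\end{thm}

\begin{proof}
First, we estimate one iteration. Put $d_1=\|y^k-v^k\|$ and $d_2=\|x^k-y^k\|$. By (A2),
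$-f_1(v^k,y^k)-f_2(v^k,x^k)\le M(2d_1+d_2)$. Applying Lemma \ref{three} to both subprograms, we get
for every $p\in C$
\begin{align}
\|x^k-p\|^2&\le\|v^k-p\|^2+2\lambda_kf(v^k,p)+2\lambda_kM(2d_1+d_2)-d_1^2-d_2^2\notag\\
&\le\|v^k-p\|^2+2\lambda_kf(v^k,p)+5\lambda_k^2M^2.\label{one}
\end{align}

Next, we estimate one stage. Let $p^j$ be the point given by Lemma \ref{res} for $z^j$ and $s_j$,
and put $a^j=(z^j-p^j)/s_j$. Thus
\begin{equation}\label{aj}
f(p^j,y)\ge\langle a^j,y-p^j\rangle\qquad\forall y\in C.
\end{equation}
Monotonicity gives $f(v^k,p^j)\le-\langle a^j,v^k-p^j\rangle$. Also
$k(v^k-p^j)-(z^j-p^j)=(k-1)(x^{k-1}-p^j)$. Multiplying \eqref{one} by $k^2$ and completing the square,
we obtain
$$k^2\|x^k-p^j\|^2\le(k-1)^2\|x^{k-1}-p^j\|^2-\|z^j-p^j\|^2+5s_j^2M^2.$$
Summation over $k$ yields
\begin{equation}\label{stage}
\|z^{j+1}-p^j\|^2\le5s_j^2M^2/n=5D^24^{-j}.
\end{equation}

Finally, we compare consecutive stages. From \eqref{aj} and monotonicity,
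$\langle a^{j+1}-a^j,p^{j+1}-p^j\rangle\ge0$. With $w=(z^{j+1}-p^j)/s_{j+1}$ this reads
$\langle a^{j+1}-a^j,a^{j+1}\rangle\le\langle a^{j+1}-a^j,w\rangle$. Therefore
$$\|a^{j+1}\|^2-\|a^j\|^2\le2\langle a^{j+1}-a^j,w\rangle-\|a^{j+1}-a^j\|^2\le\|w\|^2\le20M^2/n.$$
Moreover $\|z^0-p^0\|\le D$. This is clear if $\operatorname{diam}C\le D$. If $x^*$ is a solution,
then $f(p^0,x^*)\le0$, so \eqref{aj} gives $\langle z^0-p^0,x^*-p^0\rangle\le0$, whence
$\|z^0-p^0\|\le\|z^0-x^*\|$. Thus $\|a^0\|^2\le M^2/n$, and \eqref{near} holds with $p=p^{J-1}$ and
$a=a^{J-1}$. The last assertion follows from
$f(z^J,y)\ge-MD\sqrt{20J/n}-\omega(5D2^{-J})$.
\end{proof}

\begin{rem}\label{lin}
The subprograms enter only through \eqref{one}. This inequality also holds for the projection step
$x^k=P_C(v^k-\lambda_k(g_1+g_2))$, where $g_i$ is a subgradient of $f_i(v^k,\cdot)$ at $v^k$ with
$\|g_i\|\le M$. So Theorem \ref{upper} remains true with one projection per iteration.
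\end{rem}

\begin{rem}
The modulus need not be known. One can run the algorithm for $J=1,2,4,\dots$ with
$n=\lceil80JM^2D^2/\eps^2\rceil$ until $\min_{y\in C}f(z^J,y)\ge-\eps$. This multiplies the bound
on the number of iterations by an absolute constant.
\end{rem}

\begin{rem}
The geometric growth of the regularization $1/s_j$ is borrowed from \cite{AZ}. There all earlier
regularizing terms are kept, and the errors of the stages add up. Here only the last term is kept,
and the \emph{squares} of the errors add up. This saves one logarithm.
\end{rem}

\section{Optimality of the algorithm}\label{Opt}

\subsection{The main result}

Let $C$ be the closed unit ball of $\R^d$. Denote by $\cF_d(\omega)$ the set of monotone bifunctions
on $C$ with modulus $\omega$ such that $f(x,x)=0$ and $f(x,\cdot)$ is convex and $1$-Lipschitz.
The oracle answers a query $x\in C$ with the \emph{whole function} $f(x,\cdot)$. So one query pays
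for any number of programs \eqref{sub} with the same $x$. Let $\cN(\eps,\omega)$ be the least integer
$m$ such that, for every $d$, some method with at most $m$ queries returns an $\eps$-solution with
probability at least $1/2$ for each $f\in\cF_d(\omega)$.

\begin{thm}\label{lower}
There are absolute constants $c_1,c_2>0$ such that \eqref{main} holds for every modulus $\omega$
and all $0<\eps\le10^{-10}$. In particular, as $\eps\to0$,
$$\cN(\eps,\omega)=
\begin{cases}
\Theta\big(\eps^{-2}\log^2(1/\eps)\big)&\text{if }\omega(t)=t^\nu\text{ for small }t,\quad 0<\nu<1,\\[2pt]
\Theta\big(\eps^{-2-2/q}\big)&\text{if }\omega(t)=\log^{-q}(1/t)\text{ for small }t,\quad q>0.
\end{cases}$$
\end{thm}

We have not tried to optimize the constants. For the proof we construct a convex function,
and then turn it into a bifunction.

\subsection{A hard convex function}

The classical function of Nemirovski and Yudin \cite{NY} is a maximum of pieces $x_k+c_k$ with
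decreasing constants $c_k$, so that a query uncovers one new coordinate at most. We replace $c_k$ by a
convex function of $x_1,\dots,x_{k-1}$. Its purpose is to lift the new piece above the earlier ones
wherever these do not descend fast enough. The difficulty is to do so without making the new piece
visible too early.

Fix $T\ge256$. Let $h:\R^k\to[0,\infty)$ be convex and nondecreasing, and let $B\ge1/T$.

\begin{defi}
A \emph{witness} for $(x,\ell)\in\R^k\times\R$ is a Lipschitz path $\gamma:[0,T]\to\R^k$ with
$\gamma(0)=x$, together with a bounded measurable function $r:[0,T]\to\R$, such that
\begin{gather}
h(\gamma(t))+\int_0^t\Big(\frac12\|\dot\gamma(s)\|^2+r(s)\Big)ds\le\ell\qquad\forall t\in[0,T],
\label{w1}\\
\int_0^T\frac{e^{-r(s)}}{(1+s)^2}\,ds\le B.\label{w2}
\end{gather}
We denote by $U[h,B](x)$ the infimum of all $\ell$ for which $(x,\ell)$ has a witness.
\end{defi}

These conditions are jointly convex in $(x,\ell,\gamma,r)$, so $U[h,B]$ is convex. Translating
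$\gamma$ shows that it is nondecreasing. Moreover
\begin{equation}\label{Ub}
h\le U[h,B]\le h+2T.
\end{equation}
The first inequality is \eqref{w1} at $t=0$. For the second, take $\gamma$ constant and
$r(s)=2\log\frac{1+T}{1+s}$.

The key fact is that a new piece can be added at the price of a very small increase of $B$.

\begin{lem}\label{key}
Let $b>0$ satisfy $b^2\ge2+4\log(1+T)$. Let $V:\R^k\to\R$ be convex and nondecreasing with
$V\le U[h,B]$. Put
$$h^+(x,\xi)=\max\{h(x),\,V(x)+b\xi\},\qquad B^+=Be^{520/b^2}.$$
Then $U[h^+,B^+](x,0)\le U[h,B](x)$ for all $x\in\R^k$.
\end{lem}

\begin{proof}
Write $U=U[h,B]$, and let $(\gamma,r)$ be a witness for $(x,\ell)$. For $t>T$ set
$\gamma(t)=\gamma(T)$ and $r(t)=0$. Put
$$Y(t)=\ell-\int_0^t\Big(\frac12\|\dot\gamma\|^2+r\Big)ds,$$
so that $h(\gamma(t))\le Y(t)$ for all $t\ge0$. For $0<t\le T$ define
$$\sigma(t)=\frac1B\int_0^t\frac{e^{-r(s)}}{(1+s)^2}\,ds\in(0,1],\qquad
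\kappa(t)=\min\Big\{1+2\log(1+T),\ 6+2\log\frac1{\sigma(t)}\Big\}.$$

First, we show that
\begin{equation}\label{tail}
U(\gamma(t))\le Y(t)+\int_0^t\kappa(s)\,ds\qquad\forall t\in[0,T].
\end{equation}
This is clear for $t=0$. Fix $t\in(0,T]$, write $\sigma=\sigma(t)$, and for $s\in[0,T]$ put
$$\beta(s)=\frac tT+\Big(2\log\frac{1+s+t}{1+s}-\sigma\Big)_+,\qquad
\tilde\gamma(s)=\gamma(t+s),\qquad\tilde r(s)=r(t+s)+\beta(s).$$
Since $\beta\ge0$, the pair $(\tilde\gamma,\tilde r)$ satisfies \eqref{w1} with
$Y(t)+\int_0^T\beta$ in place of $\ell$. It also satisfies \eqref{w2}. Indeed, using $1/T\le B$ and
$e^u(1-u)\le1$, we have
$$\int_0^T\frac{e^{-\tilde r(s)}}{(1+s)^2}\,ds
\le e^{\sigma-t/T}\int_t^{T+t}\frac{e^{-r(s)}}{(1+s)^2}\,ds
\le e^{\sigma-t/T}\Big(B(1-\sigma)+\frac t{T^2}\Big)\le B.$$
Hence $U(\gamma(t))\le Y(t)+\int_0^T\beta$. The inequality $\log(1+u)\le u$ gives
$\int_0^T\beta\le t(1+2\log(1+T))$. It also shows that the second summand of $\beta$ vanishes for
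$s\ge2t/\sigma$. Since $\int_0^A\log(1+1/u)\,du\le1+\log(1+A)$, we get
$$\int_0^T\beta\,ds\le t+2\int_0^{2t/\sigma}\log\Big(1+\frac ts\Big)ds
\le t\Big(3+2\log\frac3\sigma\Big)\le t\Big(6+2\log\frac1\sigma\Big).$$
Thus $\int_0^T\beta\le t\kappa(t)$. As $\kappa$ is nonincreasing, \eqref{tail} follows.

Next, we define
$$\gamma^+(t)=\Big(\gamma(t),\,-\frac1b\int_0^t\kappa(s)\,ds\Big),\qquad
r^+=r-\frac{\kappa^2}{2b^2}.$$
Then $\gamma^+(0)=(x,0)$ and $\frac12\|\dot\gamma^+\|^2+r^+=\frac12\|\dot\gamma\|^2+r$. By
\eqref{tail} and $V\le U$ we have $h^+(\gamma^+(t))\le Y(t)$. So \eqref{w1} holds for $h^+$.

It remains to check \eqref{w2} with $B^+$. By the choice of $b$ we have $\kappa^2/(2b^2)\le\kappa/4$.
From $e^u\le1+ue^u$ we obtain
$$\exp\frac{\kappa(t)^2}{2b^2}\le
1+\frac{e^{3/2}}{2b^2}\Big(6+2\log\frac1{\sigma(t)}\Big)^2\sigma(t)^{-1/2}.$$
Now $\int_0^1(6+2\log(1/\sigma))^2\sigma^{-1/2}d\sigma=232$ and $116e^{3/2}<520$. Therefore
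$$\int_0^T\frac{e^{-r^+(t)}}{(1+t)^2}\,dt
=B\int_0^T\exp\Big(\frac{\kappa(t)^2}{2b^2}\Big)\sigma'(t)\,dt
\le B\Big(1+\frac{520}{b^2}\Big)\le B^+.$$
So $((x,0),\ell)$ has a witness with respect to $h^+$ and $B^+$. Taking the infimum over $\ell$
proves the lemma.
\end{proof}

\begin{prop}\label{chain}
Let $T\ge256$ and $0<\eta\le10^{-2}$. There are an integer $N$ with
$$10^{-6}\eta^{-2}\log^2T\le N\le10^{-5}\eta^{-2}\log^2T$$
and convex, nondecreasing, $1$-Lipschitz functions
$0=\varphi_0\le\varphi_1\le\dots\le\varphi_N=:\varphi$ on $\R^N$, where $\varphi_k$ depends only on
$x_1,\dots,x_k$, such that the following hold with $\tau=\eta/(3NT)$.
\begin{itemize}
\item[(i)] $\varphi(0)\le6\eta$, and $\varphi(x^*)=0$ for some $x^*\le0$ with $\|x^*\|\le1/8$.
\item[(ii)] If $1\le k\le N$ and $|x_i|<\tau$ for all $i\ge k$, then $\varphi(x)=\varphi_k(x)$.
\item[(iii)] If $|x_N|<\tau$, then $\varphi(x-u/T)\le\varphi(x)-\eta/T$ for some $u\ge0$ with
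$\|u\|\le1$.
\end{itemize}
\end{prop}

\begin{proof}
Put
$$\rho=\tfrac12\sqrt{\log T},\qquad b=\frac{\rho}{8\eta},\qquad
N=\Big\lfloor\frac{b^2\rho^2}{260}\Big\rfloor=\Big\lfloor\frac{\log^2T}{266240\,\eta^2}\Big\rfloor,
\qquad B_k=\frac{e^{520k/b^2}}T.$$
Then $N\ge1$, so $N$ lies in the stated range. Also $\rho\le b$, $B_N\le T^{-1/2}$, and $b$
satisfies the hypothesis of Lemma \ref{key}. Starting from $h_0=0$ on $\R^0=\{0\}$, define
$$U_k=U[h_k,B_k],\qquad V_k(x)=\inf_{w\in\R^k}\{U_k(w)+b\|x-w\|\},\qquad
h_{k+1}(x,\xi)=\max\{h_k(x),V_k(x)+b\xi\}.$$
By induction all these functions are convex, nonnegative and nondecreasing. Each $V_k$ is
$b$-Lipschitz and $V_k\le U_k$. Lemma \ref{key} gives $U_{k+1}(x,0)\le U_k(x)$. Together with
\eqref{Ub}, this yields
\begin{equation}\label{Vdec}
V_{k+1}(x,0)\le V_k(x),\qquad V_k(0)\le2T.
\end{equation}
Let $\tau'=\rho T\tau$. For $x\in\R^N$ define
$$g_k(x)=V_{k-1}(x_1,\dots,x_{k-1})+bx_k-3kb\tau',\qquad
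\varphi_k(x)=\frac{\max\{0,g_1(\rho Tx),\dots,g_k(\rho Tx)\}}{2b\rho T}.$$
The functions $\varphi_k$ are convex, nondecreasing and $1$-Lipschitz. Write
$\hat h=\max\{0,g_1,\dots,g_N\}$, so that $h_N-3Nb\tau'\le\hat h\le h_N$.

(i) By \eqref{Vdec}, $\varphi(0)\le1/(b\rho)=8\eta/\rho^2\le6\eta$. Since the $V_k$ are nondecreasing,
$\hat h$ vanishes at $-(2T/b)(1,\dots,1)$. The corresponding zero $x^*$ of $\varphi$ has norm
$2\sqrt N/(b\rho)\le1/8$.

(ii) Let $|x_i|<\tau'$ for all $i\ge k$, and let $l>k$. By \eqref{Vdec} and Lipschitz continuity,
$$V_{l-1}(x_1,\dots,x_{l-1})\le V_{k-1}(x_1,\dots,x_{k-1})+(l-k)b\tau'.$$
Hence $g_l(x)-g_k(x)\le(2-2(l-k))b\tau'\le0$. Rescaling gives (ii).

(iii) Let $(\gamma,r)$ be a witness for $(x,\ell)$ with respect to $h_N$ and $B_N$. Jensen's inequality
and \eqref{w2} give $\frac14\exp(-\int_0^1r)\le T^{-1/2}$. As $T\ge256$, it follows that
$\int_0^1r\ge\rho^2$. So \eqref{w1} at $t=1$ implies
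$$\ell\ge h_N(\gamma(1))+\tfrac12\|\gamma(1)-x\|^2+\rho^2
\ge\hat h(\gamma(1))+\rho\|\gamma(1)-x\|+\tfrac12\rho^2.$$
Thus $U_N\ge m+\rho^2/2$, where $m(x)=\min_w\{\hat h(w)+\rho\|w-x\|\}$. Since $m$ is
$\rho$-Lipschitz and $\rho\le b$, also $V_N\ge m+\rho^2/2$.

Now let $|x_N|<\tau'$. By \eqref{Vdec},
$h_N(x)\ge V_{N-1}(x_1,\dots,x_{N-1})-b\tau'\ge V_N(x)-2b\tau'$. Since $5Nb\tau'=5\rho^2/24$, we obtain
$\hat h(x)\ge m(x)+\rho^2/4$. So there is $w$ with
$$\hat h(w)\le\hat h(x)-\rho\|w-x\|-\rho^2/4.$$
If $\|w-x\|>\rho$, replace $w$ by the point of the segment $[x,w]$ at distance $\rho$ from $x$. By
convexity, $\hat h$ is at most $\hat h(x)-\rho^2$ there. Then replace $w$ by the coordinatewise minimum
of $w$ and $x$. We arrive at $w\le x$ with $\|w-x\|\le\rho$ and $\hat h(w)\le\hat h(x)-\rho^2/4$.
Rescaling gives (iii), because $\rho/(8b)=\eta$.
\end{proof}

\subsection{Proof of the main result}

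We shall use property (iii) in the following form. Put $K=T/4$. Let $\Phi\ge0$ be convex with
$\Phi(x^*)=0$, and suppose that $\Phi(x-u/T)\le\Phi(x)-\eta/T$. Define
\begin{equation}\label{yz}
y=x^*-\frac{K-1}T\,u,\qquad
z=x+\frac{y-x}K=\Big(1-\frac1K\Big)\Big(x-\frac uT\Big)+\frac{x^*}K.
\end{equation}
Then convexity gives
\begin{equation}\label{drop}
K\big(\Phi(z)-\Phi(x)\big)\le-\frac{K-1}T\,\eta\le-\frac\eta5.
\end{equation}
For a tuple $\iota$ as in Lemma \ref{hide} and $x\in\R^d$, we write
$x_\iota=(x_{\iota_1},\dots,x_{\iota_N})$. The vectors $x^*$ and $u$ of Proposition \ref{chain} are
regarded as vectors in $\R^d$ supported on these coordinates.

\begin{proof}[Proof of Theorem \ref{lower}]
The upper bound is Theorem \ref{upper} with $f_1=f$, $f_2=0$, $M=1$ and $D=2$. For the lower bound,
apply Proposition \ref{chain} with
$$\eps'=300\eps,\qquad\delta=\omega^{-1}(\eps')\le\eps',\qquad T=256\sqrt{\eps'/\delta},\qquad
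\eta=11\cdot2^{21}\eps .$$
Since $\log T\ge\frac12\log(2\eps'/\delta)$, it suffices to show that $\cN(\eps,\omega)\ge N$.

\medskip\noindent\emph{Step 1: the bifunction.}
Take $d$ as in Lemma \ref{hide} with $R=1$, and fix $\iota$. For $0\le k\le N$ put
$$\psi_k(x)=\max\{\|x_+\|,\varphi_k(x_\iota)\}.$$
These functions are convex, nondecreasing and $1$-Lipschitz, and they increase with $k$. Since
$\varphi(x_\iota)\le\varphi(0)+\|x_+\|$, we have
\begin{equation}\label{band}
\|x_+\|\le\psi_k(x)\le\|x_+\|+6\eta.
\end{equation}
Let $\theta=\eta/(10K)$, set $\Pi_{-1}=0$, and define
$$\Pi_k(x)=\Big(1-\frac{\psi_N(x)-\psi_k(x)}\theta\Big)_+,\qquad\pi_k=\Pi_k-\Pi_{k-1}
\qquad(0\le k\le N).$$
The weights $\pi_k(x)$ are nonnegative and sum to one. Finally, put
$$g(x,y)=\sum_{k=0}^N\pi_k(x)\big(\psi_k(y)-\psi_k(x)\big),\qquad
f(x,y)=\max\Big\{Kg\Big(x,x+\frac{y-x}K\Big),\ g(x,y)-\eta\Big\}.$$
Then $f(x,x)=0$, and $f(x,\cdot)$ is convex and $1$-Lipschitz. Convexity of $g(x,\cdot)$ gives
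$g-\eta\le f\le g$. We show that $2^{-21}f$ belongs to $\cF_d(\omega)$ and is hard to solve.

\medskip\noindent\emph{Step 2: monotonicity.}
We have $\psi_k(x)-\theta\Pi_k(x)\le\psi_N(x)-\theta$, with equality if $\pi_k(x)>0$. Hence
$$\sum_k\big(\pi_k(y)-\pi_k(x)\big)\big(\psi_k(x)-\theta\Pi_k(x)\big)\le0.$$
Add the same inequality with $x$ and $y$ interchanged, and write $\Delta_k=\Pi_k(x)-\Pi_k(y)$.
Since $\Delta_{-1}=\Delta_N=0$, we get
$$g(x,y)+g(y,x)\le-\theta\sum_k(\Delta_k-\Delta_{k-1})\Delta_k
=-\frac\theta2\sum_k(\Delta_k-\Delta_{k-1})^2\le0.$$
As $f\le g$, the bifunction $f$ is monotone.

\medskip\noindent\emph{Step 3: the modulus.}
Summation by parts gives
$$\sum_k\pi_k(x)\psi_k(w)=\psi_N(w)-\sum_{k<N}\Pi_k(x)\big(\psi_{k+1}(w)-\psi_k(w)\big).$$
Each $\Pi_k$ is $(2/\theta)$-Lipschitz. By \eqref{band}, this expression is therefore Lipschitz in $x$
with constant $12\eta/\theta=120K$. It is $1$-Lipschitz in $w$. Thus $g(\cdot,y)$ is
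$(240K+1)$-Lipschitz, and $f(\cdot,y)$ is Lipschitz with constant $K(240K+2)\le16T^2$.
By \eqref{band} we also have $-7\eta\le f(x,y)-\|y_+\|+\|x_+\|\le6\eta$. So, for $t=\|x-x'\|$,
$$2^{-21}|f(x,y)-f(x',y)|\le2^{-21}\min\{16T^2t,\ t+13\eta\}
\le\frac t2+\frac12\min\Big\{\frac{\eps't}\delta,\ \eps'\Big\}\le\omega(t).$$
The last inequality holds because $\omega$ is concave and increasing, $\omega(\delta)=\eps'$ and
$\omega(t)\ge t$.

\medskip\noindent\emph{Step 4: blind points are not $\eps$-solutions.}
Let $x\in C$ with $|x_{\iota_N}|<\tau$. Take $u$ from Proposition \ref{chain}(iii), and put
$u'=u+x_+/\|x_+\|$, with $u'=u$ if $x_+=0$. Then $u'\ge u\ge0$, $\|u'\|\le2$ and
$\|(x-u'/T)_+\|\le(\|x_+\|-1/T)_+$. Property (iii) also implies $\psi_N(x)\ge\eta/T$. Consequently
$$\psi_N(x-u'/T)\le\psi_N(x)-\eta/T.$$
Define $y$ and $z$ by \eqref{yz} with $u'$ in place of $u$. Then $\|y\|\le5/8$, so $y\in C$.
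Since $\psi_k(x)\ge\psi_N(x)-\theta$ whenever $\pi_k(x)>0$, inequality \eqref{drop} for $\Phi=\psi_N$
gives
$$Kg(x,z)\le K\big(\psi_N(z)-\psi_N(x)\big)+K\theta\le-\eta/10.$$
Since $y\le x^*$, all the $\psi_k$ vanish at $y$, and so $g(x,y)\le0$. Hence
$2^{-21}f(x,y)\le-2^{-21}\eta/10<-\eps$.

\medskip\noindent\emph{Step 5: conclusion.}
If $x\in C$ is $k$-blind, then $\psi_N(x)=\psi_k(x)$ by Proposition \ref{chain}(ii). So $\pi_l(x)=0$ for
$l>k$, and $f(x,\cdot)$ equals the function obtained in Step 1 from $\psi_0,\dots,\psi_k$ alone.
That function depends only on $x$ and $\iota_1,\dots,\iota_k$. Thus Lemma \ref{hide} applies. By Step 4,
every method with fewer than $N$ queries fails with probability greater than $1/2$ on some member of
$\cF_d(\omega)$.
\end{proof}

\section{Applications}\label{App}

We first consider nonsmooth convex minimization. Following Goldstein \cite{G}, a point $x$ is
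\emph{$(\delta,\eps)$-stationary} for $\Phi$ if some convex combination of subgradients of $\Phi$, taken at
points within distance $\delta$ of $x$, has norm at most $\eps$. A stronger requirement, of the kind
studied in \cite{DD}, is that a single such subgradient have norm at most $\eps$. The next result closes
the gap between the known upper and lower bounds for both tasks when $\delta\le\eps^2$. As before, we
count the queries of the best method that succeeds with probability at least $1/2$, in the worst
dimension.

\begin{cor}\label{convex}
Let $0<\eps\le10^{-4}$ and $0<\delta\le\eps^2$. Consider the convex $1$-Lipschitz functions
$\Phi:\R^d\to\R$ that have a minimizer in the unit ball, with an oracle returning $\Phi(x)$ and
$\partial\Phi(x)$. Then each of the two tasks above takes $\Theta(\eps^{-2}\log^2(1/\delta))$ queries.
\end{cor}

\begin{proof}
For the upper bound, apply \eqref{near} and Remark \ref{lin} with $C=\R^d$, $z^0=0$, $M=D=1$,
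$f_1(x,y)=\Phi(y)-\Phi(x)$ and $f_2=0$. Take $J=\lceil\log_2(5/\delta)\rceil$ and
$n=\lceil20J/\eps^2\rceil$, and note that $a\in\partial\Phi(p)$.

For the lower bound, apply Proposition \ref{chain} with $\eta=80\eps$ and
$T=\eps/\delta\ge\delta^{-1/2}$. Put
$$\Phi(x)=\tfrac12\max\{\varphi(x_\iota),\ 2\|x\|-2\}.$$
This function is minimized at $x^*$ and equals $\|x\|-1$ for $\|x\|>3$. As the set of $k$-blind
points is open, Lemma \ref{hide} applies with $R=3$. It remains to show that an $N$-blind point $x$ is
not $(\delta,\eps)$-stationary. Any convex combination $v$ of subgradients at points within distance
$\delta$ of $x$ satisfies
\begin{equation}\label{approx}
\langle v,w-x\rangle\le\Phi(w)-\Phi(x)+2\delta\qquad\forall w\in\R^d.
\end{equation}
If $\|x\|>3$, the choice $w=x^*$ gives $\|v\|\ge1/2$. Otherwise $|x_{\iota_N}|<\tau$, and we define $y$ and
$z$ by \eqref{yz}. By \eqref{drop}, $\varphi(z_\iota)\le2\Phi(x)-\eta/(5K)$. Since $\|y\|\le3/8$, we also
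have $2\|z\|-2\le2\Phi(x)-1/K$ and $\|z-x\|\le4/K$. So \eqref{approx} with $w=z$ gives
$\|v\|\ge\eta/40-\delta K/2>\eps$.
\end{proof}

The same phenomenon occurs for variational inequalities, that is, for
$f(x,y)=\langle F(x),y-x\rangle$. When $F$ is bounded, a large Lipschitz constant costs exactly the
square of its logarithm.

\begin{cor}
Let $0<\eps\le2^{-16}$ and $L\ge\eps^{-4}$. Consider the monotone $L$-Lipschitz operators $F$ on the
unit ball of $\R^d$ with $\|F\|\le1$. Then finding an $\eps$-solution takes
$\Theta(\eps^{-2}\log^2L)$ evaluations of $F$.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{upper} with $\omega(t)=(2L+1)t$. For the lower bound, apply
Proposition \ref{chain} with $\eta=11\eps$ and $T=L^{1/8}$. Let $\Phi(x)=\varphi(x_\iota)$ and
$\mu=\tau/2$. Let $p(x)$ minimize $\Phi+\frac1{2\mu}\|\cdot-x\|^2$ on $\R^d$, and put
$$F(x)=(x-p(x))/\mu\in\partial\Phi(p(x)).$$
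This is the gradient of the Moreau envelope of $\Phi$. It is monotone, it satisfies $\|F\|\le1$, and
it is Lipschitz with constant $1/\mu=6NT/\eta\le T^2\eps^{-3}\le L$.

Since $\|p(x)-x\|\le\tau/2$, Proposition \ref{chain}(ii) shows that $F(x)$ is determined by $x$ and
$\iota_1,\dots,\iota_k$ whenever $|x_{\iota_i}|<\tau/2$ for all $i\ge k$. So Lemma \ref{hide} applies
with $R=1$ and with $\tau/2$ in place of $\tau$. At an $N$-blind point $x\in C$, define $y\in C$ and $z$ by
\eqref{yz}. Using \eqref{drop}, and \eqref{approx} with $\delta=\mu$ and $w=z$, we obtain
$$\langle F(x),y-x\rangle\le-\frac\eta5+2\mu K\le-\frac\eta5+\frac\eta{12}<-\eps.$$
Thus $x$ is not an $\eps$-solution.
\end{proof}

\section{Conclusion}\label{Con}

We have determined the dimension-free complexity of monotone equilibrium problems for all H\"older
moduli with exponent less than one and for all logarithmic moduli. In these classes the restarted
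splitting gradient algorithm is optimal among all methods that access the bifunction through the
functions $f(x,\cdot)$, and it needs neither paramonotonicity nor a Lipschitz-type condition. The same
construction gives the complexity of near-stationarity for Lipschitz convex functions when
$\delta\le\eps^2$. We have not settled the endpoint $\omega(t)=t$. There \eqref{main} places the
complexity between the orders $\eps^{-2}$ and $\eps^{-2}\log^2(1/\eps)$.

\end{document}
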